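# Sequential Random Distortion Testing in Non-Gaussian Noise: An Invariance Principle with Independent Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random distortion testing (RDT) decides whether the running mean of an arbitrary signal, observed in independent additive noise, stays within a tolerance. We prove that this problem reduces to a Gaussian one, for all tests simultaneously. The reduction rests on a new invariance principle: a random walk and a Gaussian walk become close in total variation, over their entire infinite trajectories, once each receives a small perturbation *independent of the walk*. We find the optimal growth exponent of the perturbations for every standardized noise law in every dimension. It equals $\max\{1/p,\,1/(k(k-1))\}$, where $p$ is the supremum of the orders of finite moments and $k\ge3$ is the order of the first nonzero higher cumulant. The exponent is thus $1/6$ for light-tailed skewed noise and $1/12$ for the simple random walk, although classical couplings have logarithmic error in both cases. As consequences, we show that even a known noise law cannot beat Wald's Gaussian sample size at low signal-to-noise ratio, compute the limiting minimax risk of scalar sequential RDT, and characterize the vanishing gaps that permit reliable testing.**

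***Index Terms*—Sequential testing, random distortion testing, strong approximation, comparison of experiments, cumulants.**

## I. INTRODUCTION

A detector is rarely given an accurate model of either the signal or the noise. Wald's sequential probability ratio test (SPRT) [1] is optimal when both are known and the observations are independent and identically distributed (i.i.d.) [2]. RDT [3] dispenses with the signal model. In its sequential form, due to Khanduri, Pastor, Sharma and Varshney [4], [5], the hypotheses constrain only the running mean of the signal, and the noise is i.i.d. with unknown law.

Remark 2 of [4] proposes to reduce this problem to a Gaussian one by the Berry–Esseen theorem. That theorem controls one statistic at one time. Accordingly, the bounds used in [4] to calibrate the probabilities of false alarm (PFA) and missed detection (PMD) assume Gaussian noise. Two questions remain. Can every Gaussian procedure be carried over to unknown noise? Conversely, can some test exploit a non-Gaussian noise law, as the SPRT does, and outperform every Gaussian procedure?

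Strong approximation [6]–[8] couples the partial sums of the noise $X$ with those of a Gaussian sequence $Z$. The error is $o(N^{1/p})$ under $p>2$ moments and, for scalar noise, $O(\log N)$ under exponential moments. Such couplings validate tests that compare running means with boundaries [9], [10]. They do not control arbitrary tests. Nor can the coupling error be absorbed into the signal, because it depends on the noise, whereas an RDT signal must be independent of it.

What RDT needs is a statement of the form

$$X+U\ \approx\ Z+V\quad\text{in total variation},\tag{1}$$

with $U$ independent of $X$, $V$ independent of $Z$, and both having small partial sums. Taking $U$ to be a copy of $Z$ and $V$ a copy of $X$ gives equality in law. The partial sums are then of order $\sqrt N$, as large as the effect to be detected. We determine how much smaller they can be. The contributions are as follows.

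- We establish (1) on the infinite horizon with partial sums of order $N^{1/p}$, up to logarithms, under $p\in(2,6]$ moments. Larger $p$ is allowed when suitable cumulants vanish. One sequence $U$ serves the whole noise class, and no density is required (Theorem 4.1).
- We prove that the resulting exponent is optimal for each individual noise law (Theorem 5.1). Independence of the errors costs nothing in the exponent up to six moments. Beyond that, a cumulant obstruction appears.
- We answer both questions above (Corollary 4.2), and derive the limiting minimax performance at low signal-to-noise ratio (Theorem 6.2).
- We replace the fixed-gap assumption of [4] by a sharp summability condition (Theorem 7.1).

To our knowledge, problem (1) has not been studied before. Three other lines of work are related. Asymptotic equivalence for non-Gaussian regression [11] concerns smooth signals and regular densities, and its Gaussian limit is governed by the Fisher information. Here the signal is arbitrary and the variance takes that role. Lou, Bresler and Pananjady [12] convert particular known location families into other families, one sample at a time and with the parameter unchanged. Their conversions to the Gaussian raise the noise level, whereas (1) preserves it. Finally, comparing laws after adding independent noise is a theme of [13], [14]. These works do not address the size of perturbations of a trajectory.

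Our proof uses two classical tools, the cumulant expansion of smooth expectations [15] and Price's formula [16]. The new ingredient is a cascade of Gaussian variables that transports high-order cumulants while keeping partial sums small.

Section II states the problem and Section III constructs the cascade. Section IV proves the reduction and Section V its optimality. Sections VI and VII give the consequences for testing. Section VIII concludes.

*Notation:* The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. For a sequence $x$ in $\mathbb R^d$, put $S_N(x)=x_1+\dots+x_N$ and $\langle x\rangle_N=S_N(x)/N$. If $x$ has length $n$, put $\|x\|=\max_{N\le n}|S_N(x)|$. The sequence $Z$ is i.i.d. standard normal in $\mathbb R^d$. The total variation distance between the laws of two random elements is denoted by $\mathrm{TV}\in[0,1]$. *In sums such as $X+U$ or $\Xi+V+Z$, the summands are independent.* The derivative in direction $y$ is $\partial_y$, and $\mathrm{kl}(a,b)$ is the Kullback–Leibler divergence between Bernoulli laws.

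## II. PROBLEM STATEMENT AND ASSUMPTIONS

We observe $Y=\Xi+X$ in $\mathbb R^d$. The signal $\Xi$ is an arbitrary random sequence. The noise $X$ is i.i.d. with a *standardized* law $F$, meaning zero mean and identity covariance. After subtracting the nominal model, the hypotheses are

$$\begin{cases}\mathcal H_0:\ \forall N\ge N_0,\quad |\langle\Xi\rangle_N|\le\tau&\text{(a.s.)},\\ \mathcal H_1:\ \forall N\ge N_0,\quad \tau+\Delta_N\le|\langle\Xi\rangle_N|\le\tau_H&\text{(a.s.)}.\end{cases}\tag{2}$$

Here $0<\tau<\tau_H$, and the gap $\Delta_N\in(0,(\tau_H-\tau)/2]$ is nonincreasing in $N$. The case of $d=1$ and a constant gap corresponds to [4, Assumption 2.2].

A *test* consists of a possibly randomized stopping time $T$ and a decision $D\in\{0,1\}$ made at time $T$. We set $D=\infty$ if $T=\infty$. The PFA is $\sup_{\mathcal H_0}\mathbb P[D\ne0]$ and the PMD is $\sup_{\mathcal H_1}\mathbb P[D\ne1]$.

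### A. Assumptions

When $\mathbb E|X_1|^j<\infty$, let $\kappa_j=(\kappa_{c_1\dots c_j})$ be the cumulant tensor of order $j$ of $F$.

*Assumption 2.1 (The class $\mathcal F=\mathcal F(p,K)$):* For given $p>2$ and $K<\infty$, the standardized law $F$ satisfies $\mathbb E|X_1|^p\le K$, and $\kappa_j=0$ for every $j\ge3$ with $j(j-1)<p$.

*Remark 1:* The cumulant condition is void for $p\le6$. The noise model of [4] is the case $p=3$. ∎

*Example 1:* For constant signals, the noise law matters greatly. Unit-variance Laplace noise has Fisher information $2$, so at small gaps the SPRT needs half as many samples as in Gaussian noise. With $\pm1$ noise, a single sample distinguishes two nearby constants. Theorem 6.2 shows that both advantages disappear in problem (2). ∎

## III. DISTORTION CONSTRUCTION

In this section, sequences have length $n=2^J$. We put $q=\lceil p\rceil-1$, so that $2\le q<p\le q+1$. The letter $C$ denotes constants depending only on $d,p,K$.

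### A. Haar coordinates

The *cell* of level $0$ is $I=\{1,\dots,n\}$, with $h_I\equiv1$. For $1\le\ell\le J$, the cells of level $\ell$ are the dyadic intervals of length $n2^{1-\ell}$. For these, $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. The cells of levels $0$ and $1$ are regarded as distinct.

Put $b_{I,c}=|I|^{-1}h_Ie_c$. Let $e_{i,c}$ be the sequence equal to $e_c$ at time $i$ and to $0$ elsewhere. Then:

**(H1)** The $b_{I,c}$ form an orthogonal basis of $(\mathbb R^d)^n$, and $|b_{I,c}|^2=1/|I|$.

**(H2)** For a sum over the cells of one level, $\|\sum_Ia_Ib_{I,c}\|\le\max_I|a_I|$.

**(H3)** $e_{i,c}=\sum_{I\ni i}h_I(i)\,b_{I,c}$, a sum of $J+1$ terms.

Property (H2) holds because the partial sums of $b_{I,c}$ are bounded by $1$ and vanish outside $I$.

A *pattern* $\omega$ is a tuple $((\ell_1,c_1),\dots,(\ell_j,c_j))$ of levels and coordinates whose order $j$ satisfies $3\le j\le q$ and $j(j-1)\ge p$. There are at most $C(J+1)^q$ patterns. We relabel each so that $\ell_1\ge\dots\ge\ell_j$, keeping repeated tuples as separate patterns.

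Let $m_\omega$ be the length of the cells of level $\ell_1$, and let $\kappa_\omega=\kappa_{c_1\dots c_j}$. For a cell $I$ of level $\ell_1$, let $I^{(r)}$ be the cell of level $\ell_r$ containing it. Define

$$y_r(I)=b_{I^{(r)},c_r},\qquad \varepsilon_I=\frac1{m_\omega}\sum_{i\in I}\prod_{r=1}^jh_{I^{(r)}}(i)\in[-1,1],$$

$$Q_\omega=\sum_{I\text{ of level }\ell_1}\varepsilon_I\,\partial_{y_1(I)}\cdots\partial_{y_j(I)}.$$

Expanding by (H3) gives, for $F\in\mathcal F$ and $3\le j\le q$,

$$\sum_{i=1}^n\sum_{c_1,\dots,c_j}\kappa_{c_1\dots c_j}\,\partial_{e_{i,c_1}}\cdots\partial_{e_{i,c_j}}=\sum_{\omega\text{ of order }j}\kappa_\omega m_\omega Q_\omega.\tag{3}$$

Both sides vanish if $j(j-1)<p$.

### B. A Gaussian cascade

We seek a family of small random sequences whose law evolves according to $Q_\omega$. Fix a smooth function $\chi:\mathbb R\to[-\frac12,\frac12]$ such that $\chi(x)=x$ for $|x|\le\frac14$, $0\le\chi'\le1$, and $\chi'$ has compact support. Fix also a pattern $\omega$ and parameters $u>0$ and $s\in(0,1]$.

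For $2\le r\le j$ and each cell $I$ of level $\ell_r$, draw independent standard normal variables $\theta_{r,I}$ and $\theta'_{r,I}$. For $|\rho|\le\frac12$, define recursively

$$G_{1,I}(\rho)=u\rho\,\varepsilon_I\,b_{I,c_1},$$

$$G_{r,I}(\rho)=u\Big(\rho\,\theta_{r,I}+\sqrt{1-\rho^2}\,\theta'_{r,I}\Big)b_{I,c_r}+\sum_{I'}G_{r-1,I'}\big(\chi(s\theta_{r,I})\big),\tag{4}$$

where $I'$ ranges over the cells of level $\ell_{r-1}$ inside $I$. Thus each cell chooses at random the correlation used by its children. Let $G_\omega(\rho)$ be the sum of $G_{j,I}(\rho)$ over the cells of level $\ell_j$.

*Proposition 3.1:* For $|\rho|\le\frac12$:

(i) If $\Psi$ is smooth and bounded together with each of its derivatives, then

$$\frac{d}{d\rho}\mathbb E\,\Psi(G_\omega(\rho))=s^{j-1}u^j\sum_{I\text{ of level }\ell_1}\varepsilon_I\,\mathbb E\big[\Pi_I\,\partial_{y_1(I)}\cdots\partial_{y_j(I)}\Psi(G_\omega(\rho))\big].$$

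Here $\Pi_I=\prod_{r=2}^j\chi'(s\theta_{r,I^{(r)}})\in[0,1]$, and $\mathbb P[\Pi_I\ne1]\le2je^{-1/(32s^2)}$.

(ii) $\mathbb P\big[\|G_\omega(\rho)\|>ju/s\big]\le2jn\,e^{-1/(2s^2)}$.

*Proof: Proof of statement (i):* We prove by induction on $r$ the same formula for $G_{r,I}$, with $j$ replaced by $r$ and the sum restricted to cells inside $I$. For $r=1$, this is the chain rule.

For $r\ge2$, put

$$f(\theta,a)=\mathbb E\,\Psi\Big(ua\,b_{I,c_r}+\sum_{I'}G_{r-1,I'}(\chi(s\theta))\Big).$$

This function is smooth with bounded derivatives. By (4), $\mathbb E\Psi(G_{r,I}(\rho))=\mathbb Ef(\theta,a)$, where $(\theta,a)$ is a standard bivariate normal pair with correlation $\rho$. Price's formula [16] states that

$$\frac d{d\rho}\mathbb Ef(\theta,a)=\mathbb E\,\partial_\theta\partial_af(\theta,a).$$

The derivative in $a$ replaces $\Psi$ by $u\,\partial_{b_{I,c_r}}\Psi$. The derivative in $\theta$ gives $s\chi'(s\theta)$ times the sum, over the children $I'$, of the derivative in the parameter of that child. The children use independent variables. We may therefore apply the induction hypothesis to each child, conditionally on the others, and this yields the formula for $r$.

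The same conditioning over the cells of level $\ell_j$ gives the formula for $G_\omega$. Finally, $\Pi_I=1$ unless one of $j-1$ standard normal variables exceeds $1/(4s)$ in modulus.

*Proof of statement (ii):* Unfolding (4) gives $G_\omega(\rho)=u\sum_{r=1}^j\sum_Ia_{r,I}b_{I,c_r}$, with $|a_{1,I}|\le1$. For $r\ge2$, each $a_{r,I}$ is standard normal conditionally on the parameter it receives. Apply (H2) and a union bound. ∎

## IV. ALGORITHM: DITHERED RDT

*Theorem 4.1 (Invariance principle with independent errors):* For each $\delta\in(0,\frac12]$ there is an infinite random sequence $U$, whose law depends only on $d,p,K,\delta$, with the following property. For every $F\in\mathcal F$ there are random sequences $V$ and $V'$ such that

$$\mathrm{TV}(X+U,\ Z+V)\le\delta,\qquad \mathrm{TV}(Z+U,\ X+V')\le\delta.\tag{5}$$

Almost surely, for all $N\ge1$, each of $|S_N(U)|$, $|S_N(V)|$ and $|S_N(V')|$ is at most

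$$w_\delta(N)=C\,(N/\delta^2)^{1/p}\log^{p+5}(2N/\delta).\tag{6}$$

*Proof: Step 1 (Reduction to a finite horizon).* It suffices to prove (5) for sequences of length $n=2^J$, with

$$\|U\|,\|V\|,\|V'\|\le C(n/\delta^2)^{1/p}\Lambda^{p+3},\qquad\Lambda=\log(2n/\delta).\tag{7}$$

Indeed, apply this statement independently on each block $\{2^J,\dots,2^{J+1}-1\}$, $J\ge0$, with accuracy $\delta/(2(J+1)^2)$. These accuracies sum to less than $\delta$. Summing the geometrically growing bounds (7) over the blocks that meet $\{1,\dots,N\}$ gives (6).

*Step 2 (Definition of the perturbations).* Note that $\Lambda\ge1$ and $J+1\le2\Lambda$. Let $A_0\ge1$ bound $2|\kappa_\omega|$ for all $\omega$ and all $F\in\mathcal F$. For a constant $B\ge1$ to be chosen, set

$$v=B(n/\delta^2)^{1/p}\Lambda^2,\qquad s=(B\Lambda)^{-1/2},\qquad u=A_0v/s.$$

Until $B$ is fixed, the constants $C$ do not depend on it. Take independent cascades $G_\omega$ with these parameters. Take also an independent sequence

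$$\Gamma=v\sum_{I,c}\zeta_{I,c}\,b_{I,c},$$

with i.i.d. standard normal $\zeta_{I,c}$.

For $t\in[0,1]$ and a pattern of order $j$, put

$$\pi_j(t)=\frac{j(1-t)^{j/2-1}}{2\,j!}\in[0,1],\qquad t_\omega=\frac{v^j}{m_\omega},\qquad \rho_\omega(t)=\frac{\kappa_\omega m_\omega}{s^{j-1}u^j}\int_0^{\min(t,t_\omega)}\pi_j(t')\,dt'.\tag{8}$$

The function $\rho_\omega$ is monotone, starts at $0$, and satisfies $|\rho_\omega|\le|\kappa_\omega|s/A_0^j\le\frac12$. Define, before a final truncation,

$$U=\Gamma+\sum_\omega G_\omega(0),\quad V=\Gamma+\sum_\omega G_\omega(\rho_\omega(1)),\quad V'=\Gamma+\sum_\omega G_\omega(-\rho_\omega(1)).$$

The law of $U$ does not involve $F$.

*Step 3 (Interpolation).* Let $\phi$ be a measurable function with values in $[0,1]$, and put $\Phi(x)=\mathbb E\phi(x+\Gamma)$. The vector $\Gamma$ is standard normal for the inner product that makes the $vb_{I,c}$ orthonormal. In that inner product, $b_{I,c}$ has norm $1/v$ and, by (H3), $e_{i,c}$ has norm $\eta=\sqrt{J+1}/v$. By Lemma A.1, a derivative of $\Phi$ of order $j$ is bounded by

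$$\sqrt{j!}\,v^{-j}\ \text{ along vectors }b_{I,c},\qquad\sqrt{j!}\,\eta^j\ \text{ along vectors }e_{i,c}.\tag{9}$$

Set

$$H_t=\sqrt{1-t}\,X+\sqrt t\,Z+\sum_\omega G_\omega(\rho_\omega(t)),\qquad\psi(t)=\mathbb E\,\Phi(H_t).$$

Then $\psi(0)=\mathbb E\phi(X+U)$ and $\psi(1)=\mathbb E\phi(Z+V)$. The function $\psi$ is continuous on $[0,1]$ and piecewise continuously differentiable on $(0,1)$.

Apply Lemma A.2 to each of the $n$ samples, conditionally on all other variables, and use (3). The noise contributes

$$-\sum_\omega\pi_j(t)\,\kappa_\omega m_\omega\,\mathbb E\,Q_\omega\Phi(H_t)$$

to $\psi'(t)$, up to an error of at most $Cn\eta^p/\sqrt{t(1-t)}$.

By Proposition 3.1(i) and (8), the cascade $G_\omega$ contributes

$$\mathbb 1_{\{t<t_\omega\}}\,\pi_j(t)\,\kappa_\omega m_\omega\,\mathbb E\,Q_\omega\Phi(H_t),$$

up to the error made in replacing each $\Pi_I$ by $1$. There are $n/m_\omega$ cells in the sum, so (9) bounds this error by $Cne^{-B\Lambda/32}$.

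The two main terms cancel for $t<t_\omega$. Consequently,

$$|\psi'(t)|\le C\sum_{\omega:\,t_\omega<t}m_\omega\big|\mathbb E\,Q_\omega\Phi(H_t)\big|+\frac{Cn\eta^p}{\sqrt{t(1-t)}}+C\Lambda^qn\,e^{-B\Lambda/32}\tag{10}$$

for all but finitely many $t$.

*Step 4 (The uncancelled terms).* For $t>t_\omega$, we use the smoothing provided by $\sqrt tZ$. The operator $Q_\omega$ corresponds to the tensor $\sum_I\varepsilon_I\,y_1(I)\otimes\dots\otimes y_j(I)$. Its terms are orthogonal, because the $y_1(I)$ are. By (H1), its squared Hilbert–Schmidt norm is at most $(n/m_\omega)m_\omega^{-j}$.

Condition on everything except $Z$ and apply Lemma A.1 to the bounded function $\Phi$. This gives

$$m_\omega\big|\mathbb E\,Q_\omega\Phi(H_t)\big|\le\sqrt{j!}\,\sqrt{n/t}\,(tm_\omega)^{-(j-1)/2}\le C\sqrt{n/t}\;v^{-j(j-1)/2}\le C\sqrt{n/t}\;v^{-p/2},$$

since $tm_\omega>v^j$, $v\ge1$ and $j(j-1)\ge p$. Integrating (10), we obtain

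$$|\psi(1)-\psi(0)|\le C\Big(\Lambda^q\sqrt{n/v^p}+n\Lambda^{p/2}v^{-p}+\Lambda^qn\,e^{-B\Lambda/32}\Big).$$

The first two terms in parentheses are at most $\delta B^{-p/2}$ and $\delta^2B^{-p}$. Since $n\le\delta e^\Lambda$, the right-hand side is at most $\delta/2$ when $B$ is large enough, depending only on $d,p,K$. Hence $\mathrm{TV}(X+U,Z+V)\le\delta/2$.

Replacing $\rho_\omega(t)$ by $\rho_\omega(t)-\rho_\omega(1)\in[-\frac12,\frac12]$ leaves its derivative unchanged. The same argument then gives $\mathrm{TV}(X+V',Z+U)\le\delta/2$.

*Step 5 (Size).* By (H2) and Proposition 3.1(ii), each of $\|U\|,\|V\|,\|V'\|$ is at most

$$C(\Lambda v+\Lambda^qu)/s\le CB\Lambda^{q+1}v,$$

except with probability $C\Lambda^qne^{-B\Lambda/2}$. Fix $B$ so that this probability is also at most $\delta/4$. Replace each sequence by $0$ when its norm exceeds the bound. This yields (7), and adds at most $\delta/2$ to each distance. ∎

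*Remark 2:* A maximal coupling in (5) gives $|S_N(X)-S_N(Z)|\le2w_\delta(N)$ for all $N$, with probability at least $1-\delta$. For $p\le6$, Theorem 4.1 therefore contains the classical rate of [6]–[8], up to logarithms. ∎

The algorithm is now simple. Given any test $\mathcal T$, its *dithered version* $\mathcal T_U$ draws $U$ and runs $\mathcal T$ on $Y+U$. It operates online and does not use $F$.

Fix a loss with values in $[0,1]$ that depends on $(T,D)$. Let $\mathcal R_i(\mathcal T;F)$ be the supremum of its expectation over the signals in $\mathcal H_i$. Define $\mathcal R_i^\delta$ in the same way, with each inequality in (2) relaxed by $w_\delta(N)/N$. Write $\mathcal N$ for standard Gaussian noise.

*Corollary 4.2 (Transfer of arbitrary tests):* For every test $\mathcal T$, every $F\in\mathcal F$ and $i\in\{0,1\}$,

$$\mathcal R_i(\mathcal T_U;F)\le\mathcal R_i^\delta(\mathcal T;\mathcal N)+\delta,\qquad\mathcal R_i(\mathcal T_U;\mathcal N)\le\mathcal R_i^\delta(\mathcal T;F)+\delta.$$

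*Proof:* Add an independent signal $\Xi$ to both arguments of each distance in (5). If $\Xi$ satisfies $\mathcal H_i$, then $\Xi+V$ and $\Xi+V'$ satisfy its relaxation and are independent of the noise. ∎

For fixed $\delta$, the relaxation is $N^{-1+1/p+o(1)}$. This is negligible against the statistical resolution $N^{-1/2}$.

## V. ANALYSIS: THE OPTIMAL EXPONENT

Let $F$ be any standardized law. For sequences of length $n$, define

$$\mathsf d_F(n,v)=\inf\big\{\mathrm{TV}(X+U,Z+V):\ \|U\|\le v,\ \|V\|\le v\ \text{a.s.}\big\}.$$

Here both perturbations may be designed for $F$. Put $p(F)=\sup\{p:\mathbb E|X_1|^p<\infty\}$. Let $k=k(F)$ be the least $j\ge3$ for which $\kappa_j$ exists and is nonzero, with $k=\infty$ if there is none. With $1/\infty=0$, set

$$\gamma(F)=\max\Big\{\frac1{p(F)},\ \frac1{k(k-1)}\Big\}.$$

*Theorem 5.1 (Sharp threshold):* For every standardized $F$ on $\mathbb R^d$:

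(i) if $\gamma>\gamma(F)$, then $\lim_n\mathsf d_F(n,n^\gamma)=0$;

(ii) if $0<\gamma<\gamma(F)$, then $\limsup_n\mathsf d_F(n,n^\gamma)=1$.

*Proof: Proof of statement (i):* Suppose $\gamma>\frac12$. Let $U$ and $V$ be copies of $Z$ and $X$, set to $0$ when their norms exceed $n^\gamma$. By Kolmogorov's inequality, the truncations have vanishing probability.

If $\gamma\le\frac12$, choose $p$ with $1/\gamma<p<1/\gamma(F)$. Then $p>2$ and $F\in\mathcal F(p,K)$ for some $K$. Theorem 4.1 applies, and $w_\delta(n)\le n^\gamma$ eventually for each fixed $\delta$.

*Proof of statement (ii):* Put $v=n^\gamma$. We give tests that separate $X+U$ from $Z+V$ uniformly over deterministic $U,V$ of norm at most $v$. By independence, they also separate random perturbations.

Suppose first that $\gamma<1/p(F)$. Then $\limsup_n n\,\mathbb P[|X_1|>5n^\gamma]=\infty$, since otherwise all moments of order below $1/\gamma$ would be finite. Each sample of $U$ or $V$ has modulus at most $2v$. Consider the event that some observed sample exceeds $3v$ in modulus. Its probability tends to $0$ for $Z+V$, and to $1$ along a subsequence for $X+U$.

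Otherwise, $1/p(F)\le\gamma<1/(k(k-1))$. Then $p(F)>k(k-1)\ge2k$. Project on a unit vector along which the $k$th cumulant is $\kappa\ne0$. Split the samples into blocks of length

$$m=\lceil4(2v)^k/|\kappa|\rceil=o(n).$$

A block sum divided by $\sqrt m$ has the form $\Sigma+a$, where $\Sigma$ comes from the noise and $a$ from the perturbation. Since $|a|\le2v/\sqrt m$,

$$|a|^k\le\tfrac14|\kappa|\,m^{1-k/2}.\tag{11}$$

Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$. In Gaussian noise, $\mathbb E\,\mathrm{He}_k(\Sigma+a)=a^k$. Under $F$, the moments of $\Sigma$ of order below $k$ are Gaussian, and the $k$th differs from the Gaussian one by $\kappa m^{1-k/2}$. Thus

$$\mathbb E\,\mathrm{He}_k(\Sigma+a)=a^k+\kappa m^{1-k/2}.$$

In both cases the variance is bounded uniformly in $n$, because $a$ and $\mathbb E\Sigma^{2k}$ are.

Average this statistic over the $\lfloor n/m\rfloor$ independent blocks and compare it with $\frac12\kappa m^{1-k/2}$. By (11) and Chebyshev's inequality, both error probabilities are

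$$O(m^{k-1}/n)=O(v^{k(k-1)}/n)\longrightarrow0.\qquad∎$$

*Example 2:* The exponent is $1/6$ for centered exponential noise. It is $1/12$ for $\pm1$, uniform and Laplace noise. It vanishes only for Gaussian noise, so the logarithmic rate of [6] has no counterpart with independent errors. ∎

## VI. ANALYSIS: PFA, PMD AND SAMPLE SIZE

Fix $\gamma\in(1/p,\frac12)$. By (6), we can choose $\delta(M)\to0$ such that, for large $M$,

$$w_{\delta(M)}(N)\le N^\gamma\quad\text{for all }N\ge M.\tag{12}$$

We first show that problem (2) contains a pair of simple Gaussian hypotheses, whatever the noise. Put

$$\mu^0_n=\tau e_1,\qquad\mu^1_n=(\tau+\Delta_{\max(n,N_0)})\,e_1.$$

*Proposition 6.1:* There is a function $\epsilon(N_0)\to0$, depending only on $d,p,K,\tau,\tau_H$, with the following property. For large $N_0$ and every $F\in\mathcal F$, there are signals $\Xi^i$ satisfying $\mathcal H_i$ and a random sequence $U$ such that

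$$\mathrm{TV}(\Xi^i+X,\ \mu^i+Z+U)\le\epsilon(N_0),\qquad i=0,1.$$

*Proof:* Take $U$ and $V'$ from Theorem 4.1 with $\delta=\delta(N_0)$. Put $g_n=\max(n,N_0)^{\gamma-1}$ and

$$\Xi^0=\mu^0-ge_1+V',\qquad\Xi^1=\mu^1+ge_1+V'.$$

For $N\ge N_0$, we have $|\langle V'\rangle_N|\le N^{\gamma-1}\le\langle g\rangle_N\le N_0^{\gamma-1}$. We also have $\tau+\Delta_N\le|\langle\mu^1\rangle_N|\le\tau+\Delta_{N_0}$. Hence $\Xi^i$ satisfies $\mathcal H_i$ once $N_0^{\gamma-1}\le\min\{\tau,(\tau_H-\tau)/4\}$.

By (5), replacing $V'+X$ by $Z+U$ costs at most $\delta(N_0)$. By Pinsker's inequality, removing the shift $\pm ge_1$ then costs at most $\frac12(\sum_ng_n^2)^{1/2}=O(N_0^{\gamma-1/2})$. ∎

Now let the gap be a constant $\Delta$. Given a sampling cost $\lambda>0$, define

$$\mathcal R(\mathcal T;F)=\max_{i\in\{0,1\}}\ \sup_{\mathcal H_i}\big\{\mathbb P[D\ne i]+\lambda\Delta^2\,\mathbb ET\big\},$$

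$$\mathcal R^*(\lambda)=\min_{A\ge0}\Big\{\frac1{1+e^A}+2\lambda A\tanh\frac A2\Big\}.$$

The latter is the risk of the best symmetric SPRT between two known drifts of a Brownian motion.

*Theorem 6.2 (Low signal-to-noise ratio):* Let $\Delta\to0$ and $N_0=N_0(\Delta)\to\infty$. Let $F\in\mathcal F$ be known to the designer.

(i) In every dimension, tests with PFA at most $\alpha$ and PMD at most $\beta$, where $\alpha+\beta<1$, satisfy

$$\liminf\Delta^2\sup_{\mathcal H_1}\mathbb ET\ge2\,\mathrm{kl}(1-\beta,\alpha),\qquad\liminf\Delta^2\sup_{\mathcal H_0}\mathbb ET\ge2\,\mathrm{kl}(1-\alpha,\beta).$$

(ii) If $d=1$ and $N_0\Delta^2\to0$, then

$$\lim_{\Delta\to0}\ \inf_{\mathcal T}\mathcal R(\mathcal T;F)=\lim_{\Delta\to0}\ \inf_{\mathcal T}\ \sup_{F'\in\mathcal F}\mathcal R(\mathcal T;F')=\mathcal R^*(\lambda).$$

*Proof: Proof of statement (i):* Run any family of tests on the signals of Proposition 6.1. Pass to a subsequence along which the error probabilities tend to $\alpha',\beta'$ and the two values of $\Delta^2\mathbb ET$ tend to $t_0,t_1\in[0,\infty]$. We claim that, if $\alpha'+\beta'<1$, then

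$$t_1\ge2\,\mathrm{kl}(1-\beta',\alpha'),\qquad t_0\ge2\,\mathrm{kl}(1-\alpha',\beta').\tag{13}$$

Suppose $t_1<\infty$. Truncate the test at $\lceil L/\Delta^2\rceil$ samples, deciding $\mathcal H_0$ if it has not stopped, and dither it. By Proposition 6.1 and Markov's inequality, we obtain a test between $\mu^0+Z$ and $\mu^1+Z$ with error probabilities at most $\alpha'+o(1)$ and $\beta'+t_1/L+o(1)$. Under $\mu^1$, it has $\Delta^2\mathbb ET\le t_1+o(1)$.

Wald's inequality [1] states that a test between these two laws with error probabilities $a,b$ satisfies $\frac12\Delta^2\mathbb E_1T\ge\mathrm{kl}(1-b,a)$. Letting $\Delta\to0$ and then $L\to\infty$ proves the first inequality in (13). The second follows by exchanging the hypotheses. Monotonicity of $\mathrm{kl}$ gives (i).

*Proof of statement (ii):* Put $\bar e=(\alpha'+\beta')/2$. If $\bar e\ge\frac12$, the limiting risk is at least $\frac12\ge\mathcal R^*(\lambda)$. Otherwise, write $\bar e=1/(1+e^A)$ with $A\in(0,\infty]$. Average the two risks, and use (13) and the joint convexity of $\mathrm{kl}$. The limiting risk is at least

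$$\bar e+2\lambda\,\mathrm{kl}(1-\bar e,\bar e)=\frac1{1+e^A}+2\lambda A\tanh\frac A2\ge\mathcal R^*(\lambda).$$

Appendix B gives tests that attain this value in the limit, uniformly over $\mathcal F$. ∎

*Remark 3:* In the regime of statement (ii), an arbitrary non-stationary signal in unknown noise can be tested as well as a constant signal in Gaussian noise. Knowing the noise law brings no improvement. ∎

## VII. AN EXTENSION

Error control in [4] requires a fixed gap. The next theorem determines how fast the gap may close.

*Theorem 7.1 (Vanishing gaps):* In every dimension:

(i) If $\sum_N\Delta_N^2=\infty$, then for every $N_0$ there are fixed-sample-size tests with arbitrarily small PFA and PMD, uniformly over all standardized noise laws.

(ii) If $\sum_N\Delta_N^2<\infty$, then for every known $F\in\mathcal F$, the infimum of $\mathrm{PFA}+\mathrm{PMD}$ over all sequential tests tends to $1$ as $N_0\to\infty$.

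*Proof: Proof of statement (i):* With sums over the integers $r$ such that $N_0\le2^r\le n$, put

$$\Theta=\sum_r\Delta_{2^r}\big(|S_{2^r}(Y)|-\tau2^r\big),\qquad E_n=\sum_r2^r\Delta_{2^r}^2.$$

Cauchy condensation gives $E_n\to\infty$. Condition on $\Xi$. Under $\mathcal H_1$, Jensen's inequality yields $\mathbb E\Theta\ge E_n$. Under $\mathcal H_0$,

$$\mathbb E|S_N(Y)|\le(\tau^2N^2+dN)^{1/2}\le\tau N+d/(2\tau),$$

so $\mathbb E\Theta\le(d/\tau)\sqrt{E_n}$ by Cauchy–Schwarz.

As a function of $X_i$, the statistic $\Theta$ is Lipschitz with constant $\sum_{r:2^r\ge i}\Delta_{2^r}$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}\Theta\le d\sum_{r,r'}\Delta_{2^r}\Delta_{2^{r'}}2^{\min(r,r')}\le dE_n\sum_{l\in\mathbb Z}2^{-|l|/2}\le6dE_n.$$

Deciding $\mathcal H_1$ when $\Theta>E_n/2$ makes both error probabilities $O(1/E_n)$.

*Proof of statement (ii):* By Proposition 6.1 and Pinsker's inequality,

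$$\mathrm{PFA}+\mathrm{PMD}\ge1-2\epsilon(N_0)-\frac12\Big(N_0\Delta_{N_0}^2+\sum_{N>N_0}\Delta_N^2\Big)^{1/2}.$$

The last term tends to $0$, since $\Delta_N^2$ is nonincreasing and summable. ∎

For instance, a gap of order $(N\log N)^{-1/2}$ can be detected, although it is asymptotically negligible against the standard deviation of the sample mean.

## VIII. CONCLUSION

We showed that robustness to small distortions of the signal yields, after dithering, robustness to the law of the noise. We also found the exact exponent of the distortion required for each noise law. Upper and lower bounds for sequential RDT therefore transfer between Gaussian and non-Gaussian noise. This gave the limiting minimax risk for scalar observations and a sharp condition on vanishing gaps in every dimension.

The logarithmic factors in (6) have not been optimized. Since the transfer incurs an additive error $\delta$, it does not describe error probabilities much smaller than $\delta$. Whether Theorem 6.2(ii) holds for $d\ge2$, where the running mean may rotate, remains open.

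## APPENDIX A
## USEFUL LEMMAS

*Lemma A.1:* Let $\zeta$ be standard normal in a Euclidean space, let $\phi$ be measurable with $|\phi|\le1$, and put $\Phi(x)=\mathbb E\phi(x+\zeta)$. Then $\Phi$ is smooth and, for every tensor $\mathsf T$ of order $j$,

$$|\langle\mathsf T,\nabla^j\Phi(x)\rangle|\le\sqrt{j!}\,|\mathsf T|_{\mathrm{HS}}.$$

*Proof:* Differentiating the Gaussian density gives $\langle\mathsf T,\nabla^j\Phi(x)\rangle=\mathbb E[\phi(x+\zeta)\langle\mathsf T,\mathsf H_j(\zeta)\rangle]$, where $\mathsf H_j$ is the Hermite tensor. By orthogonality of Hermite polynomials, $\mathbb E\langle\mathsf T,\mathsf H_j(\zeta)\rangle^2=j!\,|\mathrm{Sym}\,\mathsf T|_{\mathrm{HS}}^2\le j!\,|\mathsf T|_{\mathrm{HS}}^2$. Apply Cauchy–Schwarz. ∎

The next lemma is a form of the cumulant expansion in [15].

*Lemma A.2:* Let $F\in\mathcal F$ and $X^t=\sqrt{1-t}\,X_1+\sqrt t\,Z_1$. Let $f:\mathbb R^d\to\mathbb R$ be smooth with bounded derivatives. Suppose that its partial derivatives of orders $q$ and $q+1$ are bounded by $C\eta^q$ and $C\eta^{q+1}$. Then, for $0<t<1$,

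$$\Big|\frac d{dt}\mathbb Ef(X^t)+\sum_{j=3}^q\pi_j(t)\sum_{c_1,\dots,c_j}\kappa_{c_1\dots c_j}\,\mathbb E\,\partial_{e_{c_1}}\cdots\partial_{e_{c_j}}f(X^t)\Big|\le\frac{C\eta^p}{\sqrt{t(1-t)}}.$$

*Proof:* As formal power series in $z$, modulo terms of degree above $q$,

$$\mathbb E\,e^{\langle z,X^t\rangle}=\exp\Big(\frac{|z|^2}2+\sum_{j=3}^q\frac{(1-t)^{j/2}}{j!}\langle\kappa_j,z^{\otimes j}\rangle\Big).$$

Differentiate in $t$ and compare coefficients. The expression to be bounded then vanishes for every polynomial $f$ of degree at most $q$. We may therefore subtract from $f$ its Taylor polynomial of degree $q$ at $0$.

The derivatives of order $q$ of the remainder $\tilde f$ are bounded by

$$C\min\{\eta^q,\eta^{q+1}|x|\}\le C\eta^p|x|^{p-q}.$$

Integrating along rays gives $|\nabla^j\tilde f(x)|\le C\eta^p|x|^{p-j}$ for $j\le q$. The cumulant terms are thus at most $C\eta^p$. Finally,

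$$\Big|\frac d{dt}\mathbb E\tilde f(X^t)\Big|\le C\eta^p\,\mathbb E\Big[|X^t|^{p-1}\Big(\frac{|X_1|}{\sqrt{1-t}}+\frac{|Z_1|}{\sqrt t}\Big)\Big],$$

and Hölder's inequality concludes the proof. ∎

## APPENDIX B
## THE UPPER BOUND IN THEOREM 6.2

If $\mathcal R^*(\lambda)=\frac12$, a coin toss suffices. Otherwise, let $A$ be a minimizer. The minimized expression equals $\frac12-(\frac12-2\lambda A)\tanh(A/2)$, so $0<4\lambda A<1$.

*The test.* We first treat Gaussian noise. Take a buffer $M$ with $M\Delta\to\infty$ and $M\Delta^2\to0$, and a midpoint $\bar\tau\ge\tau$. We use only that, for $N\ge M$, the quantity $|\langle\Xi\rangle_N|$ is at most $\bar\tau-\Delta/2$ under $\mathcal H_0$ and at least $\bar\tau+\Delta/2$ under $\mathcal H_1$. Put $R_{M-1}=0$ and

$$R_N=\Delta\big(|S_N(Y)|-\bar\tau N\big),\qquad N\ge M.$$

Stop at the first $N\ge M$ at which either $|R_N|\ge A$, or $N>M$ and $S_{N-1}(Y)S_N(Y)<0$. Decide $\mathcal H_1$ if and only if $R_{T-1}+R_T>0$.

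*Comparison with a random walk.* Condition on $\Xi$. Let $\sigma\in\{\pm1\}$ be the sign of $S_M(\Xi)$, with zero counted as positive. Let $\nu\in(M,\infty]$ be the first later time at which this sign changes; it is deterministic. Put $\iota=1$ under $\mathcal H_1$ and $\iota=-1$ under $\mathcal H_0$. For a fixed $L$, define

$$x_N=\Delta\big(\iota\sigma S_N(Z)+\Delta N/2\big),\qquad n_L=\lceil L/\Delta^2\rceil.$$

Let $\mathcal G$ be the event on which:

- $|S_N(Z)|\le\tau N/2$ for all $N\ge M$;
- $|Z_\nu|<\Delta M$, if $\nu<\infty$;
- $x_M$ and all increments of $x$ up to time $n_L$ have modulus at most $\epsilon$.

If $\epsilon\to0$ slowly enough, then $\mathbb P(\mathcal G)\to1$ uniformly in $\Xi$. We argue on $\mathcal G$, with $\Delta$ small.

Call a time $N\ge M$ *regular* if $S_N(Y)S_N(\Xi)>0$. At any other time $N\ge M$, both $|S_N(Y)|$ and $|S_N(\Xi)|$ are at most $|S_N(Z)|$. In that case $\mathcal H_0$ holds and $R_N\le-A$. At a regular time $N<\nu$, we have $\iota R_N\ge x_N$. Hence

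$$\iota R_N\ge\min(x_N,A),\qquad M\le N<\nu.\tag{14}$$

Moreover, every time with $|R_N|<A$ is regular. A stop before $\nu$ therefore requires $|R_T|\ge A$, and the decision is then given by the sign of $R_T$.

If the test reaches time $\nu$, it stops there with the correct decision. When $\nu$ is not regular, this follows from $R_\nu\le-A$. When it is regular, $S_N(Y)$ changes sign at $\nu$, and

$$\iota(R_{\nu-1}+R_\nu)\ge\Delta(\Delta M-|Z_\nu|)>0.$$

*The risk.* Let $f(x)=a_0-2\lambda x+a_1e^{-x}$ be determined by $f(A)=0$ and $f(-A)=1$. Then $a_1=(1-4\lambda A)/(2\sinh A)>0$, so $f$ is decreasing. Direct computation shows that $f(0)=\mathcal R^*(\lambda)$ and that $f(x_N)+\lambda\Delta^2N$ is a martingale. Optional stopping at $T'=\min(T,\nu-1,n_L)$ gives

$$\mathbb E\big[f(x_{T'})+\lambda\Delta^2T'\big]=\mathcal R^*(\lambda).$$

On $\mathcal G$, we have $\min(T,n_L)\le T'+1$. By (14) and the bounds on $x_M$ and the increments, $x_{T'}\le A+\epsilon$, so $f(x_{T'})\ge-o(1)$. A wrong decision by time $n_L$ forces $T=T'$ and, by (14), $x_{T'}\le-A$. In that case $f(x_{T'})\ge1$.

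Off $\mathcal G$, we use $f(x_{T'})\ge a_0-2\lambda\max_{N\le n_L}|x_N|$. The right-hand side has a bounded second moment, so this event contributes at least $-o(1)$. Therefore

$$\mathbb P[\text{wrong decision},\,T\le n_L]+\lambda\Delta^2\,\mathbb E\min(T,n_L)\le\mathcal R^*(\lambda)+o(1).$$

In particular, $\mathbb P[T>n_L]\le1/(\lambda L)$ for small $\Delta$. The test truncated at $n_L$ thus has risk at most $\mathcal R^*(\lambda)+1/(\lambda L)+o(1)$.

*General noise.* Choose $M\ge N_0$ with $M^{1-\gamma}\Delta\to\infty$ and $M\Delta^2\to0$, which is possible because $\gamma<\frac12$. By (12), the hypotheses relaxed with $\delta=\delta(M)$ are separated for $N\ge M$ by a gap

$$\Delta'=\Delta-2M^{\gamma-1}=(1-o(1))\Delta$$

around $\bar\tau=\tau+\Delta/2$. Use the truncated test above with $\Delta'$ in place of $\Delta$, and dither it. Its loss is bounded for fixed $L$. Corollary 4.2 then gives the same risk bound, up to $o(1)$, uniformly over $\mathcal F$. Letting $L\to\infty$ completes the proof. ∎
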